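# Optimal Proximity Bounds for Well-Conditioned L-/M-Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the $\ell_\infty$-distance between the real and the integer minimizers of an L$^\natural$- or M$^\natural$-convex function in $n$ variables. Moriguchi and Tsuchimura bounded this distance by $n$, which is the best possible bound in terms of $n$ alone. In this paper, we determine how the distance depends on a condition number $\kappa$, which for a smooth strongly convex function may be taken to be the usual one. We prove the bound $\min\{n,\,2\sqrt\kappa\ln(1+n/\sqrt\kappa)\}$ for L$^\natural$-convex functions and the bound $\lfloor n\kappa/(n+\kappa)\rfloor+1$ for M$^\natural$-convex functions. Neither bound exceeds $n$. For bounded $\kappa$, the first is logarithmic in $n$ and the second is bounded independently of $n$. The first is optimal up to a constant factor for $\kappa\ge72$, and the second is optimal up to an additive term of two.

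## 1 Introduction

L$^\natural$-convex and M$^\natural$-convex functions are the two basic classes of discrete convex analysis [7]. One way to minimize such a function is to solve its continuous relaxation and then search near the real solution. A proximity theorem tells how far the search must go. Separable convex problems were treated by Hochbaum and Shanthikumar [3]. For L$^\natural$- and M$^\natural$-convex functions with bounded domain, Moriguchi and Tsuchimura [6, Theorems 3.2 and 3.4] showed that every real minimizer has an integer minimizer at $\ell_\infty$-distance less than $n$. Moriguchi, Shioura and Tsuchimura [5] gave the bound $n-1$ for M-convex functions, which corresponds to $n$ for M$^\natural$-convex functions.

The worst cases for these theorems are badly conditioned. For any convex function with condition number $\kappa$, a standard comparison of quadratic growth with the cost of rounding gives the Euclidean bound $\sqrt{\kappa n}/2$. Estimates of this kind are used by Cheng, Zheng, Molinaro and Basu [2]. Maggiar and Candogan [4] use one for sums of M-convex functions, combining quadratic growth with the gap between a relaxation and the convex envelope. For general convex functions the factor $\sqrt n$ cannot be removed, even in the $\ell_\infty$-norm (Example 4.4). As far as we know, the best bound available for either of our classes has been $\min\{n,\sqrt{\kappa n}/2\}$.

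The purpose of this paper is to find the correct dependence on $n$ and $\kappa$, where $\kappa$ is defined in Section 2.3.

- For L$^\natural$-convex functions, the distance is $\mathrm O(\sqrt\kappa\log(1+n/\sqrt\kappa))$. For $\kappa\ge72$, quadratic functions attain this order.
- For M$^\natural$-convex functions, the worst distance lies within one of $\lfloor n\kappa/(n+\kappa)\rfloor$.

Thus, for bounded $\kappa$, the bound $n$ of [6] becomes $\mathrm O(\log n)$ and $\mathrm O(1)$, respectively. The L$^\natural$-convex bound is sublinear whenever $\kappa=\mathrm o(n^2)$, and it carries over to the number of steepest descent iterations. For well-conditioned functions with smooth pairwise terms on a grid, we also remove the factor $\log n$. The two theorems of [6] are the case $\kappa=\infty$, for which we gain nothing in the distance.

## 2 Preliminaries

Let $\bar F:\mathbf R^n\to\mathbf R\cup\{+\infty\}$ be a closed proper convex function. We write $F$ for its restriction to $\mathbf Z^n$, and likewise $g$ and $f$ for the restrictions of $\bar g$ and $\bar f$. We always assume $\mathrm{dom}\,F\neq\emptyset$. The symbols $\vee$ and $\wedge$ denote componentwise maximum and minimum, $x^+=x\vee\mathbf 0$, and $\|\cdot\|$ is the Euclidean norm.

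### 2.1 L-Convex Functions

A closed proper convex function $\bar g$ is *L$^\natural$-convex* if

$$\bar g(p)+\bar g(q)\ge\bar g((p-\alpha\mathbf 1)\vee q)+\bar g(p\wedge(q+\alpha\mathbf 1))\qquad(p,q\in\mathbf R^n,\ \alpha\ge0).\tag{1}$$

The discrete notion restricts $p,q,\alpha$ to be integral. A sum of convex functions of the variables $p(i)$ and of the differences $p(i)-p(j)$ is L$^\natural$-convex in both senses [7]. If $\bar g(p)$ is L$^\natural$-convex, so is $\bar g(-p)$.

### 2.2 M-Convex Functions

We give each $x\in\mathbf R^n$ the extra component $x(0)=-\sum_{i=1}^nx(i)$. Let $\chi_1,\dots,\chi_n$ be the unit vectors and let $\chi_0=\mathbf 0$. A closed proper convex function $\bar f$ is *M$^\natural$-convex* if it has the following property. For $x,y\in\mathrm{dom}\,\bar f$ and $i\in\{0,\dots,n\}$ with $x(i)>y(i)$, there is $j\in\{0,\dots,n\}$ with $x(j)<y(j)$ such that

$$\bar f(x)+\bar f(y)\ge\bar f(x-\alpha(\chi_i-\chi_j))+\bar f(y+\alpha(\chi_i-\chi_j))\tag{2}$$

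for all sufficiently small $\alpha>0$.

The discrete notion takes $x,y$ integral and $\alpha=1$. A sum of convex functions of the quantities $\sum_{i\in X}x(i)$, with $X$ ranging over a laminar family, is M$^\natural$-convex in both senses [7]. If $\bar f(x)$ is M$^\natural$-convex, so is $\bar f(-x)$.

### 2.3 Condition Number

Let $\hat F(x)$ be the infimum of $\mathbf E[F(z)]$ over all finitely supported random vectors $z\in\mathbf Z^n$ with mean $x$. Thus $\hat F$ is the convex envelope of $F$. Put

$$v(x)=\sum_{i=1}^n\bigl(x(i)-\lfloor x(i)\rfloor\bigr)\bigl(\lceil x(i)\rceil-x(i)\bigr).$$

The function $v$ is even and $\mathbf Z^n$-periodic, and each of its terms is at most $1/4$.

Let $\bar x$ be a minimizer of $\bar F$ and let $0<\kappa<\infty$. We call $\bar F$ *$\kappa$-conditioned* if there is $\mu>0$ such that, for all $x\in\mathbf R^n$,

**(G)** $\quad\bar F(x)\ge\bar F(\bar x)+\mu\|x-\bar x\|^2$,

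**(R)** $\quad\hat F(x)\le\bar F(x)+\kappa\mu\,v(x)$.

Condition (G) is quadratic growth at the single point $\bar x$, and (R) bounds the cost of the best unbiased rounding. By convention, every function with a minimizer is $\infty$-conditioned.

This definition covers the usual condition number, even in the presence of certain constraints and nonsmooth terms.

**Proposition 2.1.** *Let $h:\mathbf R^n\to\mathbf R$ be $m$-strongly convex with $L$-Lipschitz gradient, and let $C$ be a discrete L$^\natural$- or M$^\natural$-convex function with nonempty domain. Then $h+\hat C$ is $(L/m)$-conditioned.*

*Proof.* Strong convexity gives (G) with $\mu=m/2$. The function $C$ is integrally convex [7, Theorems 6.42 and 7.20]. This means that each $x\in\mathrm{dom}\,\hat C$ is the mean of a random vector $z$ with $z(i)\in\{\lfloor x(i)\rfloor,\lceil x(i)\rceil\}$ for all $i$ and $\mathbf E[C(z)]=\hat C(x)$. Since $\mathbf E\|z-x\|^2=v(x)$, we have $\mathbf E[h(z)]\le h(x)+(L/2)v(x)$. This gives (R). □

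For example, $\hat C$ may be zero, a total variation penalty, or the indicator function of an integral box or an integral polymatroid.

## 3 Proximity Theorems

Sections 3.1 and 3.2 state the results for the two classes, and Section 3.3 contains the proofs. Effective domains need not be bounded.

### 3.1 Proximity for L-Convex Functions

Our first main theorem bounds the largest error. It also shows that the number of coordinates with a large error decays exponentially.

**Theorem 3.1.** *Let $\bar g$ be a $\kappa$-conditioned L$^\natural$-convex function with minimizer $\bar p$, where $0<\kappa\le\infty$. Then $g$ has a minimizer at $\ell_\infty$-distance less than $n$ from $\bar p$. If $\kappa<\infty$, every $p^*\in\arg\min g$ satisfies*

$$\|p^*-\bar p\|_\infty<\min\Bigl\{n,\ 2\sqrt\kappa\,\ln\Bigl(1+\frac n{\sqrt\kappa}\Bigr)\Bigr\}\tag{3}$$

*and, for every $a\ge0$,*

$$\bigl|\{i:\ |p^*(i)-\bar p(i)|\ge a+\sqrt\kappa/2\}\bigr|\le n\exp\bigl(-a\sqrt{8/\kappa}\,\bigr).\tag{4}$$

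By Example 4.1, the bound (3) is optimal up to an absolute constant factor for all $n\ge1$ and $\kappa\ge72$.

The steepest descent algorithm moves from $p$ to a best point of the form $p\pm z$ with $z\in\{0,1\}^n$, until no improvement is possible. Each iteration consists of two submodular function minimizations. Murota and Shioura [9] showed that, from an initial point $p^\circ$, it takes at most $2\|p^*-p^\circ\|_\infty+1$ iterations, where $p^*$ is any minimizer.

For $\kappa<\infty$, condition (R) places $\bar p$ in the convex hull of $\mathrm{dom}\,g$. This hull is described by integer bounds on variables and their differences, and its integer points form $\mathrm{dom}\,g$ [7, Chapter 5]. Hence $\lfloor\bar p\rfloor\in\mathrm{dom}\,g$, and we obtain the following.

**Corollary 3.2.** *If $\kappa<\infty$ in Theorem 3.1, then steepest descent started at $\lfloor\bar p\rfloor$ minimizes $g$ in at most $4\sqrt\kappa\ln(1+n/\sqrt\kappa)+3$ iterations.*

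For functions with smooth pairwise terms, $n$ can be replaced by a local quantity. Given a graph with vertex set $\{1,\dots,n\}$ and edge set $E$, let $\beta(r)$ be the largest number of vertices within graph distance $r$ of one vertex.

**Theorem 3.3.** *Let*

$$\bar g(p)=\sum_{i=1}^nh_i(p(i))+\sum_{ij\in E}h_{ij}(p(i)-p(j)),$$

*where each $h_i$ is closed proper convex and each $h_{ij}$ is convex with $L_{ij}$-Lipschitz derivative. Assume that (G) and (R) hold with minimizer $\bar p$, and that the sum of $L_{ij}$ over the edges at any vertex is at most $2\kappa\mu$. Then, for every $p^*\in\arg\min g$, the distance $D=\|p^*-\bar p\|_\infty$ satisfies*

$$D\le\tfrac32\sqrt\kappa\,\bigl(\sqrt2+\ln\beta(D)\bigr).$$

On a $k$-dimensional grid we have $\beta(r)\le(2r+1)^k$. For $\kappa\ge1$, the theorem then gives $D=\mathrm O(k\sqrt\kappa\log(2k\kappa))$, whatever the size of the grid.

### 3.2 Proximity for M-Convex Functions

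In our second main theorem, the distance is bounded independently of $n$ without any sparsity assumption. The restriction $f$ is not required to be discrete M$^\natural$-convex.

**Theorem 3.4.** *Let $\bar f$ be a $\kappa$-conditioned M$^\natural$-convex function with minimizer $\bar x$, where $0<\kappa\le\infty$. Then $f$ has a minimizer at $\ell_\infty$-distance less than $n$ from $\bar x$. If $\kappa<\infty$, every $x^*\in\arg\min f$ satisfies*

$$\|x^*-\bar x\|_\infty<\Bigl\lfloor\frac{n\kappa}{n+\kappa}\Bigr\rfloor+1\le\min\{n,\kappa+1\}.\tag{5}$$

Once the relaxation is solved, each variable therefore has at most $2\kappa+2$ candidate values. By Example 4.2, the first bound in (5) cannot be lowered by more than two.

### 3.3 Proofs

We begin with two observations common to both classes.

First, suppose that (R) holds and $x^*\in\arg\min F$. Since $\hat F\ge F(x^*)$ everywhere and $v(x^*-s)=v(s)$, we have

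$$F(x^*)\le\bar F(x^*-s)+\kappa\mu\,v(s)\qquad(s\in\mathbf R^n).\tag{6}$$

Together with (G), the choice $s=x^*-\bar x$ gives the standard bound $\|s\|\le\sqrt{\kappa n}/2$. Discrete convexity will let us apply (6) to small parts of $x^*-\bar x$.

Second, say that $x'\in\mathbf Z^n\setminus\{x\}$ *improves* $x\in\mathrm{dom}\,F$ if $x'$ lies componentwise between $x$ and $\bar x$ and $F(x')\le F(x)$. When $\kappa<\infty$, we require this inequality to be strict. Call $x$ *reduced* if no point improves it.

An improvement lowers $\|x-\bar x\|_1$ by at least one. Hence every point of $\mathrm{dom}\,F$ leads to a reduced point of no larger value. If all reduced points satisfy $\|x-\bar x\|_\infty<n$, then there are finitely many of them, and one of them minimizes $F$. When $\kappa<\infty$, every minimizer is reduced.

For L$^\natural$-convex functions we use the level-set truncation method of De Giorgi and Stampacchia (see [11]). The resulting estimate is analogous to the bound of Alon and Milman [1] on the diameter of a graph in terms of its spectral gap.

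**Lemma 3.5.** *For a real vector $d$, put $N(a)=|\{i:d(i)>a\}|$ and $A(a)=\|(d-a\mathbf 1)^+\|^2$. If $\gamma>0$ and $A(a)\le\gamma N(a)$ for all $a\ge0$, then*

$$A(a)\le\gamma N(0)\exp\bigl(-a\sqrt{2/\gamma}\,\bigr)\qquad(a\ge0).$$

*Proof.* Put $B(a)=\sum_i(d(i)-a)^+$. We have $A'=-2B$, and $B'=-N$ except at finitely many points. The continuous function $2\gamma B^2-A^2$ thus has derivative $4B(A-\gamma N)\le0$ away from these points. It vanishes for large $a$, so it is nonnegative on $[0,\infty)$. Hence $A'\le-\sqrt{2/\gamma}\,A$. The claim follows from $A(0)\le\gamma N(0)$. □

*Proof for Theorem 3.1.* Let $p$ be reduced, put $d=p-\bar p$, and define $N$ and $A$ as in Lemma 3.5. The hypotheses are invariant under $p\mapsto-p$. For the distance bounds, it therefore suffices to bound $D=\max_id(i)$ when $D>0$.

*Step 1: the values of $d$ have no unit gap.* This step adapts the usual argument for scaling proximity [7, Theorem 7.18]. Fix $a\ge0$ and put

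$$b=d\wedge a\mathbf 1,\qquad u=(d-a\mathbf 1)^+,\qquad s=u\wedge\mathbf 1,$$

so that $d=b+u$. Applying (1) to $(p,\bar p)$ with $\alpha=a$ gives

$$\bar g(p)+\bar g(\bar p)\ge\bar g(\bar p+u)+\bar g(p-u).\tag{7}$$

In particular, $\bar p+b=p-u$ lies in $\mathrm{dom}\,\bar g$. Next apply (1) to $(p,\bar p+b)$ with $\alpha=1$, and to $(\bar p+b+s,\bar p)$ with $\alpha=a$:

$$\begin{aligned}
\bar g(p)+\bar g(\bar p+b)&\ge\bar g(p-s)+\bar g(\bar p+b+s),\\
\bar g(\bar p+b+s)+\bar g(\bar p)&\ge\bar g(\bar p+s)+\bar g(\bar p+b).
\end{aligned}$$

All these values are finite, and addition yields

$$\bar g(p)-\bar g(p-s)\ge\bar g(\bar p+s)-\bar g(\bar p).\tag{8}$$

Suppose that $a+1\le D$ and no component of $d$ lies in $(a,a+1)$. Then $s$ is a nonzero $0$-$1$ vector with $s\le d^+$. The right side of (8) is nonnegative, and it is positive under (G). So $p-s$ improves $p$, a contradiction.

Now fix $0\le a<D$, and list $a$ and the distinct components of $d$ above $a$ in increasing order. By the preceding paragraph, consecutive entries differ by less than one. Hence

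$$N(a)>D-a\qquad(0\le a<D).\tag{9}$$

Taking $a=0$ gives $D<n$. This proves the first assertion and the first bound in (3).

*Step 2: exponential decay.* Let $\kappa<\infty$ and $p=p^*$. By (G), (7) and (6),

$$\mu\|u\|^2\le\bar g(\bar p+u)-\bar g(\bar p)\le\bar g(p^*)-\bar g(p^*-u)\le\kappa\mu\,v(u).$$

The vector $u$ has $N(a)$ nonzero components, so $A(a)\le\kappa N(a)/4$. Lemma 3.5 gives

$$A(a)\le\frac\kappa4N(0)\exp\bigl(-a\sqrt{8/\kappa}\,\bigr).\tag{10}$$

Each index with $d(i)\ge a+\sqrt\kappa/2$ contributes at least $\kappa/4$ to $A(a)$. Adding (10) to its counterpart for $-d$ proves (4), because the two values of $N(0)$ sum to at most $n$.

*Step 3: the largest error.* Put $r=n/\sqrt\kappa$ and $a=\sqrt{\kappa/8}\,\ln(1+r)$. Then (10) gives $A(a)\le\kappa^{3/2}/4$. If $D>a$, then (9) gives

$$A(a)=2\int_a^D(t-a)N(t)\,dt\ge\frac{(D-a)^3}3.$$

In either case $D<a+\sqrt\kappa$. For $r\ge1$ we conclude that

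$$D<\Bigl(\frac1{\sqrt8}+\frac1{\ln2}\Bigr)\sqrt\kappa\ln(1+r)<2\sqrt\kappa\ln(1+r).$$

For $r<1$ we have $D<n=\sqrt\kappa\,r\le\sqrt\kappa\ln(1+r)/\ln2$. This completes the proof of (3). □

*Proof for Theorem 3.3.* Put $d=p^*-\bar p$. By symmetry, assume $d(i_0)=D>0$. Moving the linear parts of the pairwise terms into the unary terms, we write

$$\Psi(s):=\bar g(\bar p+s)-\bar g(\bar p)=\sum_i\psi_i(s(i))+\sum_{ij\in E}\psi_{ij}(s(i)-s(j)).$$

Here all terms are convex and vanish at $0$, and $\psi_{ij}'(0)=0$. Thus $\psi_{ij}\ge0$. Since $\mathbf 0$ minimizes $\Psi$ and the pairwise terms have zero gradient there, we also have $\psi_i\ge0$.

On the connected component of $i_0$, define $e(i)=d(i)-\mathrm{dist}(i,i_0)$. For $a\ge0$, let $s=(e-a\mathbf 1)^+$ on this component and $s=0$ elsewhere. Let $N(a)$ be the size of the support of $s$.

Consider an edge $ij$ that meets this support. Write $\psi=\psi_{ij}$, $L=L_{ij}$, $\delta=d(i)-d(j)$ and $\sigma=s(i)-s(j)$. We claim that

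$$\tfrac12\psi(\sigma)+\psi(\delta-\sigma)\le\psi(\delta)+L.\tag{11}$$

If $\sigma$ lies between $0$ and $\delta$, convexity gives the stronger inequality $\psi(\sigma)+\psi(\delta-\sigma)\le\psi(\delta)$.

Otherwise $|\sigma-\delta|\le1$, because $\sigma$ lies between $0$ and $e(i)-e(j)$, and the latter number is within one of $\delta$. Then $\psi(\delta-\sigma)\le L/2$. A nonnegative function with $L$-Lipschitz derivative satisfies $|\psi'|\le\sqrt{2L\psi}\le\psi+L/2$. Hence

$$\psi(\sigma)\le\psi(\delta)+|\psi'(\delta)|+L/2\le2\psi(\delta)+L,$$

and (11) follows.

For the other edges, (11) holds without the term $L$, since $\sigma=0$. The same is true for the unary terms, since $\mathbf 0\le s\le d^+$. Summing over all terms and then using (6), we obtain

$$\tfrac12\Psi(s)+\Psi(d-s)\le\Psi(d)+2\kappa\mu N(a)\le\Psi(d-s)+\tfrac94\kappa\mu N(a).$$

The first inequality shows that $\Psi(d-s)$ is finite. So (G) gives $\|s\|^2\le\gamma N(a)$ with $\gamma=9\kappa/2$.

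Apply Lemma 3.5 to $e$ and take $a=\sqrt{\gamma/2}\,\ln N(0)$. This gives $D=e(i_0)\le a+\sqrt\gamma$. Finally, $e(i)>0$ implies $\mathrm{dist}(i,i_0)<D$, so $N(0)\le\beta(D)$. □

For M$^\natural$-convex functions we need to exchange the whole difference in one coordinate. The next lemma is a weak continuous form of the multiple exchange property [8].

Let $x,y\in\mathrm{dom}\,\bar f$ and $i\in\{0,\dots,n\}$ satisfy $D=x(i)-y(i)>0$. Define

$$J=\{j\in\{0,\dots,n\}:x(j)<y(j)\},\qquad K=\{\lambda\in\mathbf R^J:0\le\lambda_j\le y(j)-x(j)\ (j\in J)\}.$$

For $\lambda\in K$, write $|\lambda|=\sum_j\lambda_j$ and $s(\lambda)=\sum_j\lambda_j(\chi_i-\chi_j)$.

**Lemma 3.6.** *If $\bar f$ is M$^\natural$-convex, there are $\lambda,\lambda'\in K$ with $|\lambda|=|\lambda'|=D$ and*

$$\bar f(x-s(\lambda))+\bar f(y+s(\lambda'))\le\bar f(x)+\bar f(y).$$

*If moreover $J=\{j\}$, then (2) holds for all $\alpha\in[0,D]$.*

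*Proof.* For $t\in[0,D]$, let $\varphi(t)$ and $\psi(t)$ be the minima of $\bar f(x-s(\lambda))$ and $\bar f(y+s(\lambda))$, respectively, over $\lambda\in K$ with $|\lambda|=t$. Both functions are convex and finite at $0$. They are lower semicontinuous because $K$ is compact.

Suppose that $t+t'<D$ and that $\varphi(t)$ and $\psi(t')$ are finite, attained at $\lambda$ and $\lambda'$. Apply (2) to $x-s(\lambda)$, $y+s(\lambda')$ and $i$. The resulting index $j$ lies in $J$ and satisfies $\lambda_j+\lambda'_j<y(j)-x(j)$. So both $\lambda_j$ and $\lambda'_j$ can be increased within $K$, and

$$\varphi(t+\alpha)+\psi(t'+\alpha)\le\varphi(t)+\psi(t')\quad\text{for all small }\alpha>0.\tag{12}$$

Let $T$ and $T'$ be the suprema of the domains of $\varphi$ and $\psi$. Both are positive by (12). Suppose $T<D$, and fix $t'$ with $0<t'<\min\{T',D-T\}$. By (12), the right derivative $\varphi'_+$ is at most $-\psi'_+(t')$ on $(0,T)$. Lower semicontinuity then gives $\varphi(T)<\infty$, and (12) at $(T,t')$ contradicts the definition of $T$. Hence $T=D$, and likewise $T'=D$.

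For $0<t<D$, taking derivatives in (12) and letting $t'\uparrow D-t$ gives $\varphi'_+(t)+\psi'_-(D-t)\le0$. Integration over $[\varepsilon,D-\varepsilon]$ yields

$$\varphi(D-\varepsilon)+\psi(D-\varepsilon)\le\varphi(\varepsilon)+\psi(\varepsilon).$$

Let $\varepsilon\downarrow0$, using lower semicontinuity on the left and convexity on the right. We obtain $\varphi(D)+\psi(D)\le\varphi(0)+\psi(0)$, which is the first assertion. If $J=\{j\}$, this is (2) for $\alpha=D$, and convexity in $\alpha$ gives the second assertion. □

*Proof for Theorem 3.4.* Let $x$ be reduced. By symmetry, assume $D=\|x-\bar x\|_\infty=x(i)-\bar x(i)>0$ for some $i\in\{1,\dots,n\}$. We use the notation of Lemma 3.6 with $y=\bar x$.

*Step 1: an optimal transfer from coordinate $i$.* Suppose that $\lambda\in K$, $|\lambda|<D$ and $\bar f(x-s(\lambda))<\infty$. Apply (2) to $x-s(\lambda)$, $\bar x$ and $i$. Since $\bar x$ is a minimizer, some $\lambda_j$ can be increased slightly within $K$ without increasing $\bar f(x-s(\lambda))$. Under (G), this value strictly decreases.

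Hence the minimum of $\bar f(x-s(\lambda))$ over $\{\lambda\in K:|\lambda|\le D\}$ is attained at some $\lambda$ with $|\lambda|=D$. If $\kappa<\infty$, it is attained only at such points. Fix such a minimizing $\lambda$ and put $u=x-s(\lambda)$.

*Step 2: each $\lambda_j$ is less than one.* This step follows the idea behind the M-convex proximity theorems in [5] and [7, Theorem 6.37]. Suppose $\lambda_j\ge1$. Among the indices $0,\dots,n$, the vector $u-x$ is negative only at $i$. The second part of Lemma 3.6, applied to $u$, $x$ and the index $j$, gives

$$\bar f(u+\chi_i-\chi_j)+\bar f(x-\chi_i+\chi_j)\le\bar f(u)+\bar f(x).$$

The point $u+\chi_i-\chi_j$ is obtained by lowering $\lambda_j$ by one. By Step 1, its value is at least $\bar f(u)$, and strictly larger if $\kappa<\infty$. Also, $x-\chi_i+\chi_j$ lies between $x$ and $\bar x$, since $1\le\lambda_j\le\min\{D,\bar x(j)-x(j)\}$. So it improves $x$, a contradiction.

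Therefore $\lambda_j<1$ for all $j\in J$, and $D<|J|\le n$. This proves the first assertion.

*Step 3: rounding the transfer.* Let $\kappa<\infty$ and $x=x^*$. We may assume $t=\lfloor D\rfloor\ge1$, since otherwise (5) is clear. Every $\lambda'\in K$ with $|\lambda'|=D$ satisfies $\|s(\lambda')\|\ge D$. Lemma 3.6, (G) and the choice of $u$ thus give

$$\bar f(u)\le\bar f(x^*)-\mu D^2.$$

Put $\eta=(t/D)\lambda$. By convexity, $\bar f(x^*-s(\eta))\le\bar f(x^*)-\mu tD$.

The $i$th component of $s(\eta)$ is the integer $t$. Moreover, $0\le\eta_j<1$, $|\eta|=t$ and $|J|\le n$. Hence

$$v(s(\eta))\le\sum_{j\in J}\eta_j(1-\eta_j)\le t-\frac{t^2}n.$$

Now (6) gives $tD\le\kappa(t-t^2/n)$. Thus $t\le D\le\kappa(1-t/n)$, and so $t\le n\kappa/(n+\kappa)$. Since $t$ is an integer and $D<t+1$, the first inequality in (5) follows. The second holds because $n\kappa/(n+\kappa)<\min\{n,\kappa\}$. □

## 4 Extremal Examples

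We now show that Theorems 3.1 and 3.4 are tight. Examples 4.1–4.3 modify the path and star constructions familiar from scaling proximity [10], so as to control the condition number. In every example, the real minimizer and the integer minimizer are both unique.

**Example 4.1.** *For $n\ge1$ and $\kappa\ge72$, there is a $\kappa$-conditioned quadratic L$^\natural$-convex function with*

$$\|p^*-\bar p\|_\infty\ge\tfrac1{71}\sqrt\kappa\,\ln(1+n/\sqrt\kappa).$$

Put

$$\ell=\min\{n,\lfloor\sqrt{\kappa/72}\rfloor\},\qquad h=\lfloor\log_2(1+n/\ell)\rfloor\ge1,\qquad H=h\ell.$$

Take a rooted tree with levels $0,\dots,H-1$. A vertex on level $k<H-1$ has $c_k=2$ children if $\ell$ divides $k+1$, and $c_k=1$ child otherwise. The tree has $\ell(2^h-1)\le n$ vertices, which we identify with variables. Give each vertex on level $H-1$ one artificial child whose value is fixed at $0$, so that $c_{H-1}=1$. Define

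$$\bar g(p)=\sum_{j\text{ child of }i}\bigl(p(i)-p(j)-\tfrac13\bigr)^2+\sum_{i\text{ outside the tree}}p(i)^2.$$

The real minimizer takes the value $(H-k)/3$ on level $k$. The only integer point that minimizes every term over the integers is $p^*=\mathbf 0$. The distance is therefore $H/3$.

Let $Q$ be the quadratic part of $\bar g$. Each variable occurs in at most three terms, so $Q(s)\le6\|s\|^2$.

For a lower bound on $Q$, let $a_k$ be the norm of $s$ on level $k$, with $a_H=0$. Let $b_k$ be the norm of the vector of differences along the edges from level $k$ to level $k+1$. The triangle inequality gives $\sqrt{c_k}\,a_k\le a_{k+1}+b_k$, and hence

$$a_k\le\sum_{j=k}^{H-1}2^{-\lfloor(j-k)/\ell\rfloor/2}\,b_j.$$

Since $\sum_{r\ge0}2^{-\lfloor r/\ell\rfloor/2}=\ell/(1-2^{-1/2})<\sqrt{12}\,\ell$, Young's inequality gives $\|s\|^2\le12\ell^2Q(s)$. The condition number of $Q$ is thus at most $72\ell^2\le\kappa$, and Proposition 2.1 applies.

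If $\ell=n$, then $H/3=n/3\ge\frac13\sqrt\kappa\ln(1+n/\sqrt\kappa)$. Otherwise $\sqrt\kappa/17\le\ell\le\sqrt\kappa$ and $h\ge\frac12\log_2(1+n/\sqrt\kappa)$. The claim then follows from $102\ln2<71$.

**Example 4.2.** *If $t=\lfloor n\kappa/(n+\kappa)\rfloor-1\ge1$, there is a $\kappa$-conditioned M$^\natural$-convex function, with discrete M$^\natural$-convex restriction, such that $\|x^*-\bar x\|_\infty=t$.*

Put $m=n-1$ and $\theta=t/m\in(0,1)$. Consider the integral polytope

$$P=\Bigl\{x:\ 0\le x(j)\le1\ (1\le j\le m),\ \ -t\le x(n)\le0,\ \ \sum_{j=1}^nx(j)=0\Bigr\}.$$

For small $\varepsilon>0$, define

$$\bar f(x)=\sum_{j=1}^m\Bigl(\varepsilon x(j)-\min\Bigl\{\frac{x(j)}\theta,\frac{1-x(j)}{1-\theta}\Bigr\}\Bigr)\quad(x\in P),$$

and $\bar f=+\infty$ outside $P$. This function has the laminar form of Section 2.2.

At integer points of $P$, the minimum in each term vanishes. Hence $x^*=\mathbf 0$, and $\hat f(x)=\varepsilon\sum_{j=1}^mx(j)$ on $P$. For $z\in[0,1]$ we have

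$$\min\Bigl\{\frac z\theta,\frac{1-z}{1-\theta}\Bigr\}\le\frac{z(1-z)}{\theta(1-\theta)}.$$

Thus (R) holds whenever $\kappa\mu\ge1/(\theta(1-\theta))$.

Let $\bar x=(\theta,\dots,\theta,-t)$ and $\bar x+s\in P$. Write $\sigma^+$ and $\sigma^-$ for the sums of the positive and negative parts of $s(1),\dots,s(m)$. Then $s(n)=\sigma^--\sigma^+\in[0,t]$, and so

$$\|s\|^2\le\theta\sigma^-+\sigma^++t(\sigma^--\sigma^+)\le(\theta+t)\sigma^-.$$

Also, $\bar f(\bar x+s)-\bar f(\bar x)\ge(1/\theta-\varepsilon)\sigma^-$. Hence $\bar x$ is the real minimizer, and (G) holds with $\mu=(1-\varepsilon\theta)/(\theta(\theta+t))$.

The requirement for (R) now reads

$$\kappa\ge\frac{tn}{(n-1-t)(1-\varepsilon\theta)}.$$

It holds for small $\varepsilon$, because $t\le n\kappa/(n+\kappa)-1<\kappa(n-1)/(n+\kappa)$.

**Example 4.3.** For $n\ge2$ and $\kappa\ge9$, the order $\min\{n,\kappa\}$ in (5) is attained by a quadratic M$^\natural$-convex function. Put $m=\min\{n-1,\lfloor\kappa/9\rfloor\}$ and

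$$\bar f(x)=\sum_{j=1}^m\bigl(x(j)-\tfrac13\bigr)^2+\frac1m\Bigl(\sum_{j=1}^{m+1}x(j)\Bigr)^2+\sum_{j>m+1}x(j)^2.$$

Then $x^*=\mathbf 0$ and $\bar x(m+1)=-m/3$. By the Cauchy–Schwarz inequality, the quadratic part $Q$ satisfies $Q(s)\le3\|s\|^2$ and $s(m+1)^2\le2mQ(s)$. Hence $\|s\|^2\le(2m+1)Q(s)$, and the condition number is at most $9m\le\kappa$.

**Example 4.4.** Good conditioning alone does not give our bounds. For $n\ge2$, put $m=n-1$ and

$$\bar F(x)=\sum_{j=1}^m\bigl(x(j)-\tfrac13\bigr)^2+\Bigl(x(n)+\frac1{\sqrt m}\sum_{j=1}^mx(j)\Bigr)^2.$$

The eigenvalues of the quadratic part belong to $\{1,(3\pm\sqrt5)/2\}$, so the condition number is less than $7$. Nevertheless, $x^*=\mathbf 0$ and $\bar x(n)=-\sqrt{n-1}/3$.

Table 1 collects the resulting orders.

Table 1: Worst $\ell_\infty$-distance for $\kappa$-conditioned functions ($n\ge2$, $\kappa\ge72$).

| class | in terms of $n$ and $\kappa$ | for fixed $\kappa$ |
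|---|---|---|
| convex | $\mathrm O(\sqrt{\kappa n})$ | $\Theta(\sqrt n)$ |
| L$^\natural$-convex | $\Theta(\sqrt\kappa\log(1+n/\sqrt\kappa))$ | $\Theta(\log n)$ |
| M$^\natural$-convex | $n\kappa/(n+\kappa)+\mathrm O(1)$ | $\Theta(1)$ |
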